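# A Sharp Lower Bound for Fixed Componentwise Decompositions of the NCP Function

Claude

*Autonomous unpublished manuscript*

The filter method of Su, Lu, and Liu splits the NCP function into a smooth part and a nonsmooth part, and it changes this decomposition at every step. We ask whether one well-chosen decomposition could be used instead. For every large $n$ we construct an $n\times n$ P-matrix $M$ that is a rank-one perturbation of a symmetric positive definite matrix and has bounded handicap and polynomial condition number. For every fixed componentwise decomposition satisfying a sign condition, there is a $q$ such that the Newton-like iteration for $F(x)=Mx+q$ needs $n^{\Omega(n)}$ steps to halve the error, from suitable points arbitrarily near the solution. The order of the exponent is optimal for polynomially conditioned P-matrices. With the decomposition recomputed at each step, the filter method has polynomial complexity on the same problems when the initial residual is at most one.

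## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for an $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$
The Fischer–Burmeister function $\phi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b$ [2] turns (1) into a nonsmooth system $\Phi(x)=0$. Following Qi [3], one may split off a smooth part $p$ of $\Phi$ and use only its Jacobian $p'$, in the subproblem
$$\min\ Q_k(d)=\tfrac12\|\Phi(x_k)+p'(x_k)d\|^2\quad\text{s.t. }\|d\|\le\Delta_k.\tag{2}$$
Su, Lu, and Liu [1] combine (2) with a filter, and they stress that $F$ need not be monotone. They obtain $p$ by smoothing $\phi_{FB}$ in a disc whose radius is the squared length of the previous step.

Both shrinking and fixed decompositions have been studied. Shrinking ones lead to smoothing Newton methods [4]. Fixed ones lead to the classical Newton-like iteration for equations with a nondifferentiable term [5]. They also include projected Jacobi, the basic modulus method [6], and Douglas–Rachford splitting [7] with a diagonal metric. Convergence theorems for these methods mostly assume monotonicity, an $H_+$-matrix, or a contraction condition; see the review [8]. Metric selection in the monotone case is treated in [9].

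For general P-matrices, the construction of Fisher and Fuller [10] gives a convergent choice with exponentially graded parameters. The same device is used in decentralized integral control; see [11] for recent work in that area. We know of no published lower bound showing that such grading can be necessary on well-conditioned problems.

We prove such a bound and determine its order. Consider affine problems, and fixed decompositions that act componentwise and satisfy the sign condition of Definition 1.

* If $M$ is a polynomially conditioned monotone P-matrix, the decomposition of [1] can be frozen. The local rate is then $1-n^{-O(1)}$ (Theorem 9(i)).
* After a rank-one change of a symmetric positive definite matrix, the best local rate can be $1-n^{-\Omega(n)}$ (Theorem 8). This happens with polynomial conditioning and bounded handicap. Bounded handicap is the regime in which interior point methods have the same iteration order as for monotone problems [12, 13].
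* The rate $1-n^{-O(n)}$ is attainable for every polynomially conditioned P-matrix (Theorem 9(ii)). The shrinking rule of [1] gives polynomial complexity from unit initial residual (Theorem 10).

The hard matrix describes an electrical network of switches. A fixed decomposition gives each switch a parasitic capacitance or inductance. When three sites of the network have comparable parasitics of the same kind, the switches can be set to form a phase-shift oscillator [14], which makes the iteration unstable. An expander keeps this possible after a linear number of sites have been lost. A stable decomposition therefore needs linearly many separated scales.

Section 2 fixes the notation. The matrix is built in Section 3, the lower bound is proved in Section 4, and Section 5 contains the upper bounds.

## 2. Preliminaries

Throughout, $F(x)=Mx+q$ and $M$ is a P-matrix, so (1) has a unique solution $x^*$. We write $I_e$ and $M_e$ for the $e$th rows of $I$ and $M$. The *condition number* of $M$ is
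$$\kappa=\kappa(M)=\max_{J\in\mathcal J}\max\{\|J\|,\|J^{-1}\|\},\qquad \mathcal J=\{I-\Lambda+\Lambda M:\ \Lambda\text{ diagonal},\ 0\le\Lambda\le I\}.$$
Matrices in $\mathcal J$ have positive determinant. If $J,J'\in\mathcal J$ differ in one row, then $\det J'/\det J$ is a diagonal entry of $J'J^{-1}$. Hence
$$\kappa^{-2}\le\det J'/\det J\le\kappa^2.\tag{3}$$
The *handicap* [12] is the least $\hat\kappa\ge0$ such that, for all $x$, the negative terms of $\sum_e x_e(Mx)_e$ have total modulus at most $1+4\hat\kappa$ times the sum of the positive terms.

### 2.1. Decomposition of NCP Function

Let $\phi$ be $\phi_{FB}$ or $-\min$.

**Definition 1.** A *fixed decomposition* consists of weights $\sigma_e,\tau_e>0$ and functions $\pi_e\in C^1(\mathbb R^2)$ for $1\le e\le n$. These may depend on $M$ but not on $q$. They define
$$\Phi_e(x)=\phi(\sigma_ex_e,\tau_eF_e(x)),\qquad p_e(x)=\pi_e(x_e,F_e(x)).$$
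Put $(\alpha_e,\beta_e)=-\nabla\pi_e(0,0)$. The decomposition is *regular* if $\alpha_e\beta_e\ge0$ and $(\alpha_e,\beta_e)\ne(0,0)$ for all $e$. Its iteration, with step lengths $t_k$, is
$$x_{k+1}=x_k-t_k\,p'(x_k)^{-1}\Phi(x_k).\tag{4}$$

For $t_k=1$, this is the step (2) with an inactive constraint.

**Remark 2.** The sign condition is forced by the regularity condition of [1, Definition 5] on scalar problems. Indeed, if $\alpha_e\beta_e<0$, then $p'$ vanishes at a nonsolution of some problem $F(x)=mx+q$ with $m>0$.

The decomposition of [1] has unit weights and, with $r=\sqrt{a^2+b^2}$,
$$\pi_e(a,b)=\phi^\epsilon(a,b)=\phi_{FB}(a,b)+\frac{\max\{\epsilon-r,0\}^2}{2\epsilon}.\tag{5}$$
Here $\alpha_e=\beta_e=1$. Now take $\phi=-\min$ and $\tau_e=1$. The choice $\pi_e=-\sigma_ea$ gives projected Jacobi. The choice $\pi_e=-\omega_e(\sigma_ea+b)$ with $\omega_e>0$ gives, up to an affine change of variables, the modulus and Douglas–Rachford iterations with diagonal metric and relaxation.

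Let $H$ have rows $H_e=\alpha_eI_e+\beta_eM_e$. It is nonsingular for a regular decomposition. For $S\subseteq\{1,\dots,n\}$, let $J_S$ have rows $\tau_eM_e$ for $e\in S$ and $\sigma_eI_e$ for $e\notin S$. At a strictly complementary solution with support $S$ we have $\Phi'(x^*)=-J_S$. Moreover, $p'(x^*)\to-H$ as $(x^*,F(x^*))\to0$. We therefore define the *local rate* and the characteristic polynomials by
$$\mathcal R=\max_S\ \operatorname{spr}(I-H^{-1}J_S),\qquad \chi_S(s)=\det(J_S+sH),$$
where $\operatorname{spr}$ is the spectral radius. The eigenvalues of $I-H^{-1}J_S$ are the numbers $1+s$ with $\chi_S(s)=0$.

**Lemma 3.** *Suppose that the decomposition is regular and that no $\chi_S$ has a root with $\operatorname{Re}s>0$. Then $\alpha_e,\beta_e\ge0$ for all $e$, and the following hold.*

*(i) If $\mu>0$ equals $\beta_e/\sigma_e$ or $\alpha_e/\tau_e$, then some $\chi_S$ has a root with $|s|\le n\kappa^2/\mu$.*

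*(ii) If $\mu=\beta_e/\sigma_e$ with $\beta_e\ge\alpha_e$, or $\mu=\alpha_e/\tau_e$ with $\alpha_e\ge\beta_e$, then some $\chi_S$ has a root with $|s|\ge1/(2n\kappa^2\mu)$.*

*Proof.* Since $\chi_S(0)>0$, every $\chi_S$ is positive on $[0,\infty)$. Suppose that $\alpha_e,\beta_e\le0$, and put $s=-(\alpha_e/\sigma_e+\beta_e/\tau_e)^{-1}>0$. Then
$$\frac{\alpha_e}{\sigma_e}(\sigma_eI_e+sH_e)+\frac{\beta_e}{\tau_e}(\tau_eM_e+sH_e)=0.$$
Thus $(\alpha_e/\sigma_e)\chi_S(s)+(\beta_e/\tau_e)\chi_{S\cup\{e\}}(s)=0$ for $e\notin S$, which is impossible.

By symmetry it remains to treat $\mu=\beta_e/\sigma_e$. Take $e\notin S$. The sum of $-1/s$ over the roots is $\chi_S'(0)/\chi_S(0)$. This is a sum of $n$ nonnegative terms, each obtained by replacing one row of $J_S$ with that of $H$ and dividing by $\det J_S$. By (3), term $e$ is at least $\mu/\kappa^2$, which gives (i).

Likewise, the sum of $-s$ over the roots is a sum of nonnegative terms obtained by replacing one row of $H$ with that of $J_S$ and dividing by $\det H$. Term $e$ is at least $\sigma_e/(\alpha_e+\kappa^2\beta_e)\ge1/(2\kappa^2\mu)$, which gives (ii). $\square$

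### 2.2. Filter Algorithm

Here $\phi=\phi_{FB}$ and the weights are $1$. Put
$$f=\tfrac12\|\Phi\|^2,\qquad h=\|\max\{0,-x,-F(x)\}\|_\infty,\qquad \psi=(h,f).$$
Fix $\gamma,\eta\in(0,1)$. A pair $\psi$ is *acceptable* if, for every filter entry $\psi_l$, one of its components is below that of $\psi_l$ by at least $\gamma\min\{\|\psi\|,\|\psi_l\|\}$. Margins of this type come from [15].

**Algorithm A** ([1])

*Step 1.* Choose $x_0,\Delta_0,\epsilon_0$ and a tolerance tol. Put $\psi(x_0)$ in the filter.

*Step 2.* Stop if $\|\Phi(x_k)\|\le\mathrm{tol}$. Otherwise solve (2), with $p$ given by (5) for $\epsilon=\epsilon_k$, to get $d_k$. Set $\epsilon_{k+1}=\|d_k\|^2$.

*Step 3.* If $f(x_k)-f(x_k+d_k)\ge\eta(f(x_k)-Q_k(d_k))$, accept the step and call it *successful*. Otherwise accept it only if $\psi(x_k+d_k)$ is acceptable. In that case add this pair to the filter and delete the entries it dominates.

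*Step 4.* After acceptance, move to $x_k+d_k$ and double the radius. Otherwise keep $x_k$ and halve the radius. Return to Step 2.

Two details follow the convergence proofs in [1] rather than its printed steps. The new entry is the accepted trial point, and the decomposition is also recomputed after a rejection.

## 3. A Hard Matrix for NCPs

There is an absolute constant $\omega>0$ such that, for all large even $N$, some 3-regular graph $G$ on $\{1,\dots,N\}$ has at least $\omega|U|$ edges leaving each set $U$ with $|U|\le N/2$ [16]. We call its vertices *sites*. Put
$$m=928,\quad E=8m+3,\quad \Gamma=204,\quad T=N^D,\quad \delta=T^{-4},\quad \rho_i=\lfloor N^{1+4Ei/N}\rfloor,$$
where $D$ is a large absolute integer fixed in Lemma 6.

**Nodes.** There is one common *ground*. Site $i$ has 16 *wires*, one for each of 16 colors, and the following 58 *pins*:

* the ground;
* three *ladder pins* $L_1,L_2,L_3$;
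* one *link pin* for each color and each edge of $G$ at $i$;
* three *transformers*, with ratios $T,T,\rho_i$, each consisting of a low pin and a high pin.

A *potential* is a function $v$ on the nodes that vanishes at the ground and satisfies $v(\text{high pin})=\text{ratio}\cdot v(\text{low pin})$ for every transformer. Its coordinates are its values at the nodes other than the ground and the high pins.

**Branches.** A branch $e$ joins two nodes, is oriented arbitrarily, and has a conductance $c_e$. We write $v_e$ for the potential difference across it. There are three kinds of fixed branches:

* each site has a *ladder* ground–$L_1$–$L_2$–$L_3$–ground, with four conductances $1/N$;
* the two link pins with the same edge and color are joined by a *link* of conductance $T$;
* each node other than the ground is joined to the ground by a *leak* of conductance $\delta$.

In each site, every wire is also joined to every pin by a *switch*. There are $m$ switches per site. The $n=mN$ switches index the variables of the NCP.

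Let $K_0$ be the matrix of the form $\sum c_ev_e^2$, summed over the fixed branches. Let $Bv$ list the differences $v_e$ across the switches. For a vector $c$ of switch conductances, put $K(c)=K_0+B^T\operatorname{diag}(c)B$. Define
$$z_\ell^Tv=\frac1N\sum_{\text{sites}}v(L_\ell),\qquad g(c)=z_3^TK(c)^{-1}z_1,$$
and
$$M=\delta I+B\,(K_0+\Gamma z_1z_3^T)^{-1}B^T.\tag{6}$$

**Lemma 4.** *The matrix $M$ is a rational P-matrix and a rank-one perturbation of a symmetric positive definite matrix. It satisfies $\hat\kappa\le205^2$ and $\kappa\le N^{O(1)}$.*

*Moreover, let $X,Y$ be complex diagonal matrices with $X+\delta Y$ invertible. Suppose that $C=\operatorname{diag}(c)=(X+\delta Y)^{-1}Y$ has nonnegative real part. Then*
$$\det(X+YM)=\det(X+\delta Y)\,\frac{\det K(c)}{\det K_0}\cdot\frac{1+\Gamma g(c)}{1+\Gamma g(0)}.\tag{7}$$

*Proof.* For real $c\ge0$, the matrix $K=K(c)$ is symmetric, satisfies $K\succeq\delta I$, and has nonpositive off-diagonal entries. Hence $K^{-1}\ge0$ entrywise, and $g(c)\ge0$. So (6) is well defined. By the Sherman–Morrison formula, it differs from $\delta I+BK_0^{-1}B^T$ by a rank-one matrix.

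Write $\widehat K(c)=K(c)+\Gamma z_1z_3^T$. Then
$$X+YM=(X+\delta Y)\bigl(I+CB\widehat K(0)^{-1}B^T\bigr).$$
The matrix $K(c)$ is invertible when $\operatorname{Re}c\ge0$, so Sylvester's determinant identity gives (7). In particular, all principal minors of $M$ are positive.

Now let $c\ge0$ be real. The ladders give $(z_\ell^Tv)^2\le v^TKv$ for $\ell=1,3$. Therefore $\hat z_\ell=K^{-1/2}z_\ell$ has norm at most $1$, and
$$\widehat K(c)^{-1}=K^{-1/2}\Bigl(I-\frac{\Gamma\hat z_1\hat z_3^T}{1+\Gamma g(c)}\Bigr)K^{-1/2},\qquad \|\widehat K(c)^{-1}\|\le\frac{205}{\delta}.\tag{8}$$
Woodbury's formula gives
$$(X+YM)^{-1}=\bigl(I-CB\widehat K(c)^{-1}B^T\bigr)(X+\delta Y)^{-1}.$$
If $X,Y\ge0$ and $X+Y=I$, then $C$ and $(X+\delta Y)^{-1}$ have norm at most $1/\delta$. As $\|B\|\le N^{O(1)}$, we get $\kappa\le N^{O(1)}$.

Finally, let $\Lambda$ be a positive diagonal matrix. Put $R=(I+\delta\Lambda^2)^{-1/2}$ and $C=R^2\Lambda^2$. Then
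$$(I+\Lambda M\Lambda)^{-1}=R\bigl(I-C^{1/2}B\widehat K(c)^{-1}B^TC^{1/2}\bigr)R.$$
Since $\|C^{1/2}BK^{-1/2}\|\le1$, (8) bounds the norm of this matrix by $205$. The link between this norm and the handicap is due to Ma, Végh, and Vladu [13, Theorem 1.1]; we need only the easy direction. We have
$$\|\Lambda^{-1}x\|\le205\,\|\Lambda^{-1}x+\Lambda Mx\|.$$
Choose $\Lambda_{ee}^2=|x_e/(Mx)_e|$, taking limits where an entry vanishes. Then $\sum_e|x_e(Mx)_e|$ is at most $4\cdot205^2$ times the sum of the positive products. Hence $\hat\kappa\le205^2$. $\square$

The next estimate is a complex form of the Prager–Synge bound [17]. Its sums run over all branches.

**Lemma 5.** *Suppose that $\operatorname{Re}c_e\ge|c_e|/12$ for all $e$. Let $\tilde v$ be a complex potential. Let $j_e$ be currents, zero where $c_e=0$, that satisfy Kirchhoff's law*
$$\sum_ej_e\xi_e=z_1^T\xi\quad\text{for all potentials }\xi.\tag{9}$$
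*Then*
$$|g(c)-z_3^T\tilde v|\le12\sqrt{\mathcal E},\qquad\text{where }\ \mathcal E=\sum_{c_e\ne0}\frac{|j_e-c_e\tilde v_e|^2}{|c_e|}.$$

*Proof.* Put $\xi=K(c)^{-1}z_1-\tilde v$ and $\|\xi\|_c^2=\sum|c_e||\xi_e|^2$. By (9),
$$\sum c_e|\xi_e|^2=\sum(j_e-c_e\tilde v_e)\overline{\xi_e}.$$
Taking real parts gives $\|\xi\|_c^2/12\le\sqrt{\mathcal E}\,\|\xi\|_c$. The ladders give $|z_3^T\xi|\le\|\xi\|_c$. $\square$

Condition (9) has the following meaning. A current $1/N$ enters each pin $L_1$. Current is conserved at each node other than the ground and the transformer pins. A transformer of ratio $\rho$ that emits a current $j$ at its high pin draws $\rho j$ at its low pin.

## 4. Slow Convergence Property

Fix a regular decomposition for the matrix (6) with $\alpha_e,\beta_e\ge0$. All constants below are independent of the decomposition.

Call the switches in $S$ *on* and the others *off*. For $\operatorname{Re}s>0$, write $J_S+sH=X+YM$ with $X,Y$ diagonal. The conductances in (7) are then
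$$c_e=\frac{y_e}{1+\delta y_e}\ \ (\text{off}),\qquad c_e=\frac1{\delta+r_e}\ \ (\text{on}),$$
where
$$y_e(s)=\frac{s\beta_e}{\sigma_e+s\alpha_e},\qquad r_e(s)=\frac{s\alpha_e}{\tau_e+s\beta_e}.$$
Every nonzero $c_e$ satisfies $|\arg c_e|\le|\arg s|$.

We call $y_e$ and $r_e$ the *parasitics* of $e$. Each has the form $\mu s/(1+\mu s/\nu)$, with *slope* $\mu$ and *plateau* $\nu\in[0,\infty]$. The pair $(\mu,\nu)$ is $(\beta_e/\sigma_e,\beta_e/\alpha_e)$ for $y_e$ and $(\alpha_e/\tau_e,\alpha_e/\beta_e)$ for $r_e$. The zero function has $\mu=\nu=0$. A parasitic has modulus at most $\min\{\mu|s|,\nu\}$.

Site $i$ has $2m$ parasitics. We can therefore choose
$$\lambda_i\in\{T^{-2}N^{-4l}:0\le l\le2m\}$$
so that none of their plateaus lies in $[N^{-4}\lambda_i,\lambda_i)$. Call a parasitic *heavy* if $\nu\ge\lambda_i$. Every switch has a heavy one, since one of its two plateaus is at least $1$.

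Choose a heavy parasitic of site $i$ with the largest slope $\mu_i$. Call it and its switch *critical*, and put
$$s_i=\lambda_i/\mu_i.$$
The site has *off type* if the critical parasitic is some $y_e$, and *on type* otherwise. For $\operatorname{Re}s>0$ and large $D$ we have two facts.

**(P1)** If $|s|\le s_i$, all parasitics of site $i$ have modulus at most $T^{-2}$. Thus $|c_e|\le T^{-2}$ for its off switches and $|c_e|\ge T^2/2$ for its on switches.

**(P2)** If $N^{-3}s_i\le|s|\le N^{-1}s_i$, any sum of distinct parasitics of site $i$ that includes the critical one equals $\mu s(1+O(1/N))$. Here $\mu\in[\mu_i,2m\mu_i]$ does not depend on $s$. This remains true with $y_e/(1+\delta y_e)$ and $\delta+r_e$ in place of $y_e$ and $r_e$.

To see (P2), note that a heavy parasitic equals its slope times $s(1+O(1/N))$. Any other parasitic has modulus at most $N^{-4}\lambda_i\le\mu_i|s|/N$. Also $\delta\le\mu_i|s|/N$ once $D$ is large.

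**Lemma 6.** *There are absolute constants $\varepsilon_*\in(0,1/10)$ and $D$ such that the following holds for large $N$. Let $W$ be a set of at least $(1-\varepsilon_*)N$ sites inducing a connected subgraph of $G$, and let $s_*=\min_{i\in W}s_i$. If five sites of $W$ satisfy $s_i\le Ns_*$, then some $\chi_S$ has a root with $\operatorname{Re}s>0$.*

*Proof.* Three of the five sites have the same type. Call them the *test sites*, and number them by $\ell=1,2,3$. Let $U$ be $W$ without the test sites, and put $\theta=|U|/N$.

Let $\zeta$ range over the disc $\mathbb D=\{|\zeta-(1+5\mathrm i)|\le1/2\}$, and put $s_0=N^{-3/2}s_*$. Set $s=s_0\zeta$ for off type and $s=s_0/\zeta$ for on type. Then $\operatorname{Re}s\ge|s|/12$, property (P1) holds throughout $W$, and (P2) holds at the test sites.

We write $A\lesssim A'$ if $|A|\le N^{C'}A'$ for an absolute constant $C'$ that does not depend on $D$. All estimates are uniform on $\mathbb D$. In Steps 1–3 we choose $S$. Every switch not turned on there is off.

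*Step 1: rails.* The wires and pins of the three critical switches involve at most six colors. Choose ten other colors. One of them supplies an auxiliary wire $w'$ in each test site.

For each of the other nine colors, and in each site of $W$, turn on the switches from the wire of that color to the link pins of that color on edges inside $W$. These wires and pins, with their links, form a connected set, which we call a *rail*. A pin is *attached* to a rail by turning on its switch to the rail's wire in its site.

Name the rails $R_\ell,R'_\ell,R''_\ell$ for $\ell=1,2,3$. In every site of $U$, attach $L_\ell$ to $R_\ell$.

*Step 2: tests.* In test site $\ell$, let the critical switch join the wire $w$ to the pin $P$. Choose a transformer of ratio $T$ that does not contain $P$, with low pin $P^-$ and high pin $P^+$.

For off type, attach $P^-$ to $R''_\ell$ and turn on the switch $(w,P^+)$. Turn on the switches from $w'$ to all pins of the site that are still unused, including the ground and $P$. Turn on the switches from all unused wires of the site to the ground. Let $\mathcal C_\ell$ be the set of off switches at $w$ or $P^+$. It contains the critical switch. Put
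$$A_\ell(s)=T^2\sum_{e\in\mathcal C_\ell}c_e.$$

For on type, attach $P^+$ to $R''_\ell$ and turn on the path $P^-$–$w$–$P$–$w'$–ground. If $P$ is the ground, the path ends at $P$. Put
$$A_\ell(s)=\Bigl(T^2\sum_{e\in\text{path}}1/c_e\Bigr)^{-1}.$$

The number $T^2\mu s_0$ obtained from (P2) lies in $[N^{-E},1]$. So in both cases
$$A_\ell=a_\ell\zeta(1+o(1))\quad\text{with a constant } a_\ell\in[N^{-E},N^E].$$

*Step 3: tuning.* We have $\rho_i/\rho_{i'}=N^{4E(i-i')/N}(1+o(1))$ and $N^{4E/N}\to1$. Hence there is a nonzero difference $i-i'$, of modulus at most $N/4$, for which
$$(\rho_i/\rho_{i'})^2a_\ell=\theta(1+o(1)).$$
At least $3N/4$ pairs of sites have this difference. We can therefore choose such a pair in $U$ for each $\ell$, with all six sites distinct.

Attach the low and high pins of the transformer of ratio $\rho_i$ in site $i$ to $R_\ell$ and $R'_\ell$, respectively. Attach those of the transformer of ratio $\rho_{i'}$ in site $i'$ to $R''_\ell$ and $R'_\ell$. Put
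$$\zeta_\ell=(\rho_i/\rho_{i'})^2A_\ell/\theta=\zeta(1+o(1)).$$

*Step 4: a trial potential.* Let $u$ solve
$$\begin{pmatrix}2+\zeta_1&-1&0\\-1&2+\zeta_2&-1\\0&-1&2+\zeta_3\end{pmatrix}u=\begin{pmatrix}1\\0\\0\end{pmatrix}.\tag{10}$$
Then $u=O(1)$ and
$$u_3=\frac1{(2+\zeta)^3-2(2+\zeta)}+o(1).$$
Give the rails $R_\ell,R'_\ell,R''_\ell$, and the pins attached to them, the potentials $u_\ell$, $\rho_iu_\ell$, and $u''_\ell=(\rho_i/\rho_{i'})u_\ell$.

In an off test, give $P^+$ and $w$ the potential $Tu''_\ell$.

In an on test, give $P^-$ the potential $u''_\ell/T$, and extend along the path by Ohm's law. The potentials on the path are $\lesssim1/T$. If $P$ belongs to a transformer, give its partner the required potential, which is $\lesssim1$.

All remaining nodes have potential zero. This defines $\tilde v$. Apart from $P^+$ and $w$ in off tests, all potentials are $\lesssim1$. Also $z_3^T\tilde v=\theta u_3+o(1)$.

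*Step 5: trial currents.* Use Ohm's law on the ladders of $U$ and on the paths of on tests. In each ladder outside $U$, send the current $1/N$ directly from $L_1$ to the ground. In an off test, send $c_eTu''_\ell$ through each $e\in\mathcal C_\ell$, away from $\{w,P^+\}$. Supply the currents leaving $w$ through the switch $(w,P^+)$.

In either type, the test draws the current $A_\ell u''_\ell$ from $R''_\ell$. Through the tuning transformers this draws $\theta\zeta_\ell u_\ell$ from $R_\ell$. By (10), the currents just described balance on every rail. Route them along a spanning tree of the rail and its attached pins. The resulting currents are $\lesssim1$.

It remains to remove the currents delivered by $\mathcal C_\ell$ in off tests. Each is $\lesssim1/T$ and arrives at a node joined by on switches to the ground or to a rail. Carry it to the ground through on switches, links, tuning transformers, and a ladder of $U$. This changes the currents by $\lesssim1/T$. All other currents are zero, and (9) now holds.

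*Step 6: the error.* We bound the terms of $\mathcal E$.

* Switches outside $W$ and switches on the paths of on tests contribute zero.
* Every other on switch has $\tilde v_e=0$, $j_e\lesssim1$, and $|c_e|\ge T^2/2$. Its term is $\lesssim T^{-2}$.
* Every off switch in $W$, including those in $\mathcal C_\ell$, has $j_e-c_e\tilde v_e\lesssim|c_e|$ and $|c_e|\le T^{-2}$. Its term is $\lesssim T^{-2}$.
* A link in a rail has $\tilde v_e=0$ and $j_e\lesssim1$. Any other link has $j_e=0$ and $\tilde v_e\lesssim1/T$. In both cases the term is $\lesssim1/T$.
* Leaks and the ladders of $U$ give terms $\lesssim T^{-2}$.
* Each of the at most $\varepsilon_*N+3$ other ladders contributes $(1+o(1))/N$.

There are $O(N)$ branches. So a sufficiently large absolute $D$ gives $\mathcal E\le\varepsilon_*+o(1)$. By Lemma 5,
$$1+\Gamma g(c(s))=1+\frac{204}{(2+\zeta)^3-2(2+\zeta)}+O(\sqrt{\varepsilon_*})+o(1).$$
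The left side is holomorphic near $\mathbb D$. With $z=2+\zeta$,
$$z^3-2z+204=(z+6)(z-3-5\mathrm i)(z-3+5\mathrm i).$$
Hence the explicit function on the right has a zero at the center of $\mathbb D$, and no other zero or pole in $\mathbb D$. For small $\varepsilon_*$ and large $N$, Rouché's theorem gives a zero of $1+\Gamma g(c(s))$ with $\zeta\in\mathbb D$. By (7), this $s$ is a root of $\chi_S$, and $\operatorname{Re}s>0$. $\square$

**Lemma 7.** *There is an absolute $c_0>0$ such that, for large $N$ and every regular fixed decomposition for (6), some $\chi_S$ has a root satisfying*
$$\operatorname{Re}s>0,\qquad\text{or}\qquad|s|>2^{n+1},\qquad\text{or}\qquad|s|<n^{-3c_0n}.\tag{11}$$

*Proof.* Assume that the first two alternatives never occur. Lemma 3 gives $\alpha_e,\beta_e\ge0$. The parasitic in Lemma 3(ii) has plateau at least $1$, so it is heavy. Therefore
$$s_i\le n\kappa^22^{n+2}\quad\text{for every site }i.\tag{12}$$

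Suppose that a set $Z$ of sites is removed from $G$. By expansion, the remaining components with at most $N/2$ vertices have total size at most $3|Z|/\omega$. Thus, if $(1+3/\omega)|Z|\le\varepsilon_*N$, one component has at least $(1-\varepsilon_*)N$ sites.

Start with $Z_0=\emptyset$. Let $W_t$ be the largest component of $G-Z_t$. Obtain $Z_{t+1}$ by adding to $Z_t$ the sites of $W_t$ with $s_i\le N\min_{i'\in W_t}s_{i'}$. As long as $|W_t|\ge(1-\varepsilon_*)N$, Lemma 6 shows that at most four sites are added. The process therefore runs for
$$\bar t=\Bigl\lfloor\frac{\varepsilon_*N}{4(1+3/\omega)}\Bigr\rfloor$$
rounds. The sets $W_t$ are nested, since each has more than $N/2$ sites. So $\min_{W_t}s_i$ grows by a factor of at least $N$ in every round.

By (12), some site has $s_i\le n\kappa^22^{n+2}N^{-\bar t}$. Apply Lemma 3(i) to its slope $\mu_i=\lambda_i/s_i$. This gives a root with
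$$|s|\le n^2\kappa^42^{n+2}T^2N^{8m}N^{-\bar t}=n^{-\Omega(n)}.\qquad\square$$

**Theorem 8.** *There are absolute constants $c_0,C_0>0$ such that, for every sufficiently large $n$, there is a rational $n\times n$ P-matrix $M$ with the following properties.*

*(i) $M$ is a rank-one perturbation of a symmetric positive definite matrix, its handicap is at most $205^2$, and $\kappa(M)\le n^{C_0}$.*

*(ii) Every regular fixed decomposition has local rate $\mathcal R\ge1-n^{-c_0n}$.*

*(iii) For every regular fixed decomposition there is a $q$, and there are points $x_0\ne x^*$ arbitrarily close to the solution $x^*$, such that (4) satisfies*
$$\|x_k-x^*\|\ge\tfrac12\|x_0-x^*\|\quad\text{for all }k\le n^{c_0n}.$$
*This holds for all step lengths $t_k\in[2^{-n},2^n]$, including adaptively chosen ones.*

*Proof.* Take the largest even $N$ with $mN\le n$, and append an identity block to (6). Part (i) follows from Lemma 4. The matrices $J_S$ and $H$ are block diagonal, so the root from Lemma 7 persists. For large $n$ it satisfies $\operatorname{Re}s>0$, or $|s|>2^{mN+1}$, or $|s|<n^{-2c_0n}$.

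In fact we may take $2^{n+1}$ in the second alternative. Since $n-mN<2m$, using this threshold in Lemma 7 changes only a constant factor in (12). In all three cases,
$$|1+ts|\ge1-2^nn^{-2c_0n}\quad\text{for all }t\in[2^{-n},2^n].\tag{13}$$
Taking $t=1$ gives (ii).

For (iii), choose $q$ so that $x^*$ equals $\vartheta>0$ on $S$ and $0$ elsewhere, while $F(x^*)$ equals $0$ on $S$ and $\vartheta$ elsewhere. Then
$$p'(x)^{-1}\Phi(x)=A_\vartheta(x-x^*)+o(\|x-x^*\|),$$
and $A_\vartheta\to H^{-1}J_S$ as $\vartheta\to0$. The three alternatives are open conditions. So, for small $\vartheta$, the matrix $A_\vartheta$ has an eigenvalue $-s$ satisfying (13).

Let $w$ be a corresponding unit left eigenvector. Choose a real direction for $x_0-x^*$ such that $|w^*(x_0-x^*)|\ge\|x_0-x^*\|/\sqrt2$. Over the finite horizon $k\le n^{c_0n}$, and uniformly in the step lengths,
$$w^*(x_k-x^*)=\prod_{l<k}(1+t_ls)\;w^*(x_0-x^*)+o(\|x_0-x^*\|).$$
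By (13), the product has modulus at least $3/4$. Since $3/(4\sqrt2)>1/2$, the claim holds for $x_0$ close enough to $x^*$. $\square$

## 5. Upper Bounds

Part (i) of the next theorem is the usual Cayley transform argument [7]. Part (ii) is a quantitative form of the construction in [10].

**Theorem 9.** *Let $M$ be a P-matrix with condition number $\kappa$.*

*(i) If $M$ is monotone, then (5) with any fixed $\epsilon>0$ has $\mathcal R\le1-1/(8\kappa^4)$.*

*(ii) In general, some regular fixed decomposition has $\mathcal R\le1-(17\kappa^4)^{-(n+1)}$.*

*Proof.* Use unit weights.

(i) Here $H=I+M$, and
$$J_SH^{-1}=\tfrac12\bigl(I+\Sigma(I-M)(I+M)^{-1}\bigr)$$
for a diagonal sign matrix $\Sigma$. The Cayley transform of $M$ has norm at most $1$. So each eigenvalue $z$ of $I-H^{-1}J_S$ satisfies $|z-\frac12|\le\frac12$, and hence $|z|^2\le1-|1-z|^2$. Also $|1-z|\ge1/\|J_S^{-1}H\|\ge1/(2\kappa^2)$. These two inequalities give (i).

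(ii) Put $R=17\kappa^4$ and $\pi_e(a,b)=-R^ea$. The coefficient of $s^k$ in $\chi_S$ is
$$b_k=\sum_{|Z|=k}R^{\sum_{e\in Z}e}\det J_{S\setminus Z}.$$
Let $\bar b_k$ be the term for $Z=\{n-k+1,\dots,n\}$. At most $2^l$ sets have an index sum smaller by $l$, since they correspond to partitions of $l$. Each is reached by $l$ unit shifts. By (3), a shift changes the determinant by a factor of at most $\kappa^4$. Therefore $\bar b_k\le b_k\le2\bar b_k$, and
$$\frac{b_k^2}{b_{k-1}b_{k+1}}\ge\frac R{4\kappa^4}>4.$$
A polynomial with positive coefficients and this property has only real negative roots [18]. These roots satisfy
$$\sum|s|=\frac{b_{n-1}}{b_n}\le\frac{2\kappa^2}R<1,\qquad\sum\frac1{|s|}=\frac{b_1}{b_0}\le2\kappa^2R^n\le R^{n+1}.$$
Hence $0<1+s\le1-R^{-(n+1)}$ for every root. $\square$

By Theorems 8 and 9, the worst case of the best local rate over P-matrices with $\kappa\le n^{C_0}$ is $1-n^{-\Theta(n)}$. We now compare this with the shrinking decomposition.

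**Theorem 10.** *Let $M$ be a P-matrix, let $q$ be arbitrary, and fix $\gamma,\eta\in(0,1)$. Suppose that $\|\Phi(x_0)\|\le1$, $\Delta_0=1$, and $\epsilon_0,\mathrm{tol}\in(0,1]$. Then Algorithm A, as stated in Section 2.2, stops after at most $(2n\kappa)^{O(1)}\log^4(2/\mathrm{tol})$ iterations.*

*Proof.* Write poly for a quantity bounded by $(2n\kappa)^{O(1)}$, and put $\ell=\log(2/\mathrm{tol})$.

The components of $-\nabla\phi^\epsilon$ are $1-a/\max\{r,\epsilon\}$ and $1-b/\max\{r,\epsilon\}$. They are nonnegative, and their sum lies in $[2-\sqrt2,2+\sqrt2]$. Thus $\|p'\|\le4\kappa$ and $\|(p')^{-1}\|\le2\kappa$. Letting $\epsilon\to0$ shows that $\Phi$ is $4\kappa$-Lipschitz. Since $\|d_k\|\le2\kappa\|\Phi(x_k)\|$,
$$f(x_k+d_k)\le(1+8\kappa^2)^2f(x_k).\tag{14}$$

*The merit function stays bounded.* We have $h\le\|\Phi\|$, so $\psi(x_0)\le(1,\frac12)$. The filter always contains an entry at most $\psi(x_0)$. Hence an entry with $f>2/\gamma$ has $h\le1$.

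The current iterate has $f$ at most that of the newest entry. If this entry has $f\le2/\gamma$, then (14) bounds the next one. Otherwise, a trial point with $f>2/\gamma$ faces a margin larger than $2$. It cannot pass on $h$, so it must reduce $f$. By induction, $f(x_k)\le\text{poly}$ for all $k$.

*Few entries are added.* Before termination, all entries have $f\ge\vartheta=\mathrm{tol}^2/2$. Every earlier entry is either still in the filter or dominated by one that is. So each new entry reduces $f+\vartheta$ or $h+\vartheta$ by the factor $1+\gamma/2$, relative to every earlier entry. The entries therefore occupy distinct cells of a logarithmic grid, and there are at most $\text{poly}\cdot\ell^2$ of them.

*Small radii succeed.* The gradient of $\phi_{FB}^2$ is positively homogeneous and smooth away from the origin, so it is Lipschitz. The gradients of $\phi_{FB}$ and $\phi^\epsilon$ differ only where $r<\epsilon$, and there $|\phi_{FB}|\le3\epsilon$. Also $\epsilon_k\le4\Delta_k^2$. Consequently
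$$|f(x_k+d_k)-Q_k(d_k)|\le\text{poly}\cdot(\Delta_k^2+\Delta_k^3).$$
The Cauchy decrease estimate gives
$$f(x_k)-Q_k(d_k)\ge\|\Phi(x_k)\|\min\{\Delta_k,\|\Phi(x_k)\|\}/\text{poly}.$$
Hence there is a $\mu=1/\text{poly}$, with $\mu\|\Phi(x_k)\|\le1$ for all $k$, such that the step is successful whenever $\Delta_k\le\mu\|\Phi(x_k)\|$. In particular, $\Delta_k\ge\mu\,\mathrm{tol}/2$ for all $k$.

*Counting.* Call an iteration *short* if $\Delta_k<\mu\|\Phi(x_k)\|/2$. A successful iteration that is not short reduces $f$ by the factor $1-1/\text{poly}$. At most $\text{poly}\cdot\ell$ of these occur between consecutive additions to the filter, and so at most $\text{poly}\cdot\ell^3$ occur in all.

A short iteration doubles the radius and cannot directly follow a rejection. So there are at most $\text{poly}\cdot\ell^3$ runs of short iterations, each of length at most $\text{poly}\cdot\ell$. Finally, the lower bound on $\Delta_k$ shows that rejections outnumber acceptances by at most $\text{poly}\cdot\ell$. $\square$

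**Remark 11.** Theorem 8 is a local and asymptotic statement, and its constants have not been optimized. It does not cover smooth parts $p$ that couple different components or violate the sign condition. Both restrictions are used to keep the network passive outside $W$. We do not know whether a superpolynomial lower bound holds for arbitrary smooth $p$ on polynomially conditioned P-matrices.
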